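# When Does the Frozen Gauss–Newton Iteration Compute a Tikhonov Minimizer?

Claude

*Autonomous unpublished manuscript*

**Abstract.** George (2013) analyzed a Gauss–Newton iteration with frozen derivative as a method for Tikhonov regularization of a nonlinear ill-posed equation $F(x)=y$. Its fixed-point equation is not the Euler equation of the classical Tikhonov functional, and we ask whether the fixed points minimize a Tikhonov functional with some other penalty. We consider operators on an open convex set whose derivatives are injective and range invariant, with uniformly bounded, strongly continuous factors. For these we prove that a penalty exists for every initial guess if and only if $F$ is, after a unitary change of variables, a Hammerstein operator with increasing nonlinearity. The penalty is explicit, and it also exists for degenerate nonlinearities. For the undiscretized cubic integral equation used by George, we determine the exact order of the worst-case error of the fixed point. With the best parameter choice it is $\delta^{21/89}$, rather than the expected $\delta^{1/2}$. A damped form of the iteration attains this order.

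## 1. Introduction

Let $X$ and $Y$ be real Hilbert spaces and let $F:D(F)\subseteq X\to Y$ be nonlinear. We wish to approximate a solution $\hat x$ of an ill-posed equation from noisy data $y^\delta$:
$$F(x)=y,\qquad \|y-y^\delta\|\le\delta. \tag{1}$$
Tikhonov regularization does this by minimizing
$$J(u)=\tfrac12\|F(u)-y^\delta\|^2+\alpha P(u),\qquad \alpha>0. \tag{2}$$
The classical penalty is $P(u)=\frac12\|u-x_0\|^2$, where $x_0$ is an initial guess.

In [1, 2], George studied the iteration
$$x_{n+1}=x_n-R_\alpha^{-1}\big[A_0^*(F(x_n)-y^\delta)+\alpha(x_n-x_0)\big], \tag{3}$$
where $A_0:=F'(x_0)$ and $R_\alpha:=A_0^*A_0+\alpha I$. The nonlinearity condition in [1] is
$$[F'(x)-F'(u)]v=F'(u)\Phi(x,u,v),\qquad \|\Phi(x,u,v)\|\le k_0\|v\|\,\|x-u\|. \tag{4}$$
If $x_0$ is close to $\hat x$ and $\delta/\sqrt\alpha$ is small, the iterates converge to a solution $x_\alpha^\delta$ of
$$A_0^*(F(x)-y^\delta)+\alpha(x-x_0)=0. \tag{5}$$
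Frozen schemes with decreasing parameters were analyzed by Mahale and Nair [3], Jin [4], and Kaltenbacher [5].

The unfrozen counterpart of (3), treated in [6], converges to a critical point of the classical functional. The Euler equation of that functional contains $F'(x)^*$ where (5) contains $A_0^*$. Nevertheless, [1] presents (3) as an iteration for Tikhonov regularization. This raises a question which, to our knowledge, has not been considered: *is there a penalty $P$, independent of the data, for which the solutions of (5) minimize (2)?*

We show that such a penalty exists for Hammerstein operators
$$F(x)=y_*+Kf(\cdot,x(\cdot)) \tag{6}$$
with $K$ linear and $f$ increasing, however far $x_0$ is from $\hat x$ (Theorem 2). Our main result is the converse (Theorem 6). Suppose that the derivatives are injective and satisfy Assumption 3 below, which on bounded convex open sets is weaker than (4). Then a penalty exists for every initial guess only if $F$ has the form (6) in a suitable $L^2$ representation of $X$. No function space structure is assumed in advance, and no regularity is required of $P$.

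The test problem of [1], which is taken from Semenova [7], is of the form (6):
$$F(u)=Ku^3,\qquad \hat x(t)=t^3,\qquad x_0(t)=t^3+\tfrac3{56}(t-t^8). \tag{7}$$
Here $K$ is the Green operator of $-d^2/dt^2$ on $(0,1)$ with Dirichlet conditions. The rate $\delta^{1/2}$ is expected in [1], but the problem does not satisfy the hypotheses used there (Remark 10). We prove that, for small $\alpha$ and $\delta\le\sqrt\alpha$, its worst-case error has the exact order
$$\alpha^{3/16}+(\delta^2/\alpha)^{7/22}.$$
The best rate is $\delta^{21/89}$, and no a posteriori choice of $\alpha$ improves it (Theorem 15).

Several ideas that we use come from earlier work.

- Kaltenbacher [5] uses the factorization $F(x)=F(x_0)+A_0G(x)$, and treats frozen Newton methods and Tikhonov functionals that penalize $G(x)$ as separate methods.
- Gribonval and Nikolova [8] characterize the solution maps of penalized least squares problems by the existence of a potential. Reehorst and Schniter [9] use the associated symmetry test for denoisers. Lemma 5 adapts this test to (5).
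- That an inexact adjoint usually destroys the variational structure is well known for linear problems [10].
- In finite dimensions, the link between jointly diagonal Hessians and separation of variables is familiar from independent component analysis [11].
- The cut-off technique of Lemma 12 is used for higher order semilinear equations by Bernis [12].

The new step in the characterization is to apply the symmetry test at all initial guesses at once. This forces the relative derivatives to commute, and their joint spectral representation produces (6).

Section 2 constructs the penalty and Section 3 proves the characterization. Section 4 contains the error analysis for (7), Section 5 the damped iteration, and Section 6 some concluding remarks.

## 2. The Penalty for Hammerstein Operators

**Assumption 1.** $(\Omega,\mu)$ is a finite measure space, $X=L^2(\mu)$, $2\le p<\infty$, and $1/p+1/p'=1$. The operator $F$ is given by (6) on $L^p(\mu)$, and the following hold.

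(i) $K:L^{p'}(\mu)\to Y$ is linear and bounded.

(ii) $f(s,r)$ is measurable in $s$, and continuous and strictly increasing in $r$. It satisfies $|f(s,r)|\le b(s)+C|r|^{p-1}$ with $b\in L^{p'}(\mu)$.

(iii) $x_0\in L^p(\mu)$ and $A_0v=K(av)$, where $a\in L^\infty(\mu)$ and $a>0$ a.e.

For the method (3) one has $a=\partial_rf(\cdot,x_0)$, which need not be bounded away from zero. We suppress the argument $s$, and define
$$P(u):=\int_\Omega\frac1a\int_{x_0}^{u}\big(f(u)-f(r)\big)\,dr\,d\mu\ \in[0,\infty]. \tag{8}$$

**Theorem 2.** *Let Assumption 1 hold. For every $\alpha>0$ and $y^\delta\in Y$, equation (5) has exactly one solution $x=x_\alpha^\delta$ in $L^p(\mu)$. It is the unique minimizer over $L^p(\mu)$ of (2) with the penalty (8). Moreover,*
$$x=x_0+A_0^*w,\qquad F(x)+\alpha w=y^\delta,\qquad \|w\|\le\|y^\delta-F(x_0)\|/\alpha. \tag{9}$$

*Proof.* We have $A_0^*w=aK^*w\in L^p$. Equation (5) is equivalent to the first two relations in (9), that is, to $H(w)+\alpha w=y^\delta$ with $H(w):=F(x_0+A_0^*w)$.

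The map $H:Y\to Y$ is continuous, because $u\mapsto f(u)$ is continuous from $L^p$ to $L^{p'}$ [13]. It is monotone, since for $x_i=x_0+A_0^*w_i$,
$$\langle H(w_1)-H(w_2),w_1-w_2\rangle=\int a^{-1}\big(f(x_1)-f(x_2)\big)(x_1-x_2)\,d\mu\ge0 .$$
By Minty's theorem [14], $H+\alpha I$ is bijective. Monotonicity with $w_2=0$ gives the bound in (9).

At $u=x$, the integrand of (8) is at most $(f(x)-f(x_0))K^*w\in L^1$, so $P(x)<\infty$. Put $\pi(u):=\int_{x_0}^u(f(u)-f(r))\,dr$. Pointwise,
$$\pi(u)-\pi(x)=(x-x_0)\big(f(u)-f(x)\big)+\int_x^u\big(f(u)-f(r)\big)\,dr .$$
Divide by $a$ and integrate. The first term on the right gives $\langle w,F(u)-F(x)\rangle$. Since $F(x)-y^\delta=-\alpha w$, we obtain
$$J(u)-J(x)=\tfrac12\|F(u)-F(x)\|^2+\alpha\int_\Omega\frac1a\int_x^u\big(f(u)-f(r)\big)\,dr\,d\mu .$$
This is positive unless $u=x$. ∎

## 3. Characterization of the Variational Case

**Assumption 3.** $X$ is separable and $D\subseteq X$ is nonempty, open and convex. The operator $F:D\to Y$ is Gâteaux differentiable, and each $F'(x)$ is bounded and injective. There are $L\ge1$ and linear operators $T(x,u)$ on $X$ such that
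$$F'(x)=F'(u)T(x,u),\qquad \|T(x,u)\|\le L\qquad(x,u\in D),$$
and $x\mapsto T(x,u)v$ is continuous for all $u\in D$ and $v\in X$.

**Remark 4.** Suppose that $D$ is bounded, the derivatives are injective, and (4) holds. Then the conditions on $T$ hold with $T(x,u)v=v+\Phi(x,u,v)$. The map $T(\cdot,u)$ is even norm continuous, because
$$T(x,u)-T(x',u)=T(x',u)\big(T(x,x')-I\big).$$

On small balls, the solutions of (5) are limits of (3). Indeed, let (4) hold on $B_{3\rho}(z)$ with $4k_0\rho<1$. If $x_0,x\in B_\rho(z)$ and $x$ solves (5), then
$$x_{n+1}-x=R_\alpha^{-1}A_0^*A_0\int_0^1\big[I-T(x+t(x_n-x),x_0)\big](x_n-x)\,dt .$$
By induction, $\|x_{n+1}-x\|\le4k_0\rho\|x_n-x\|$. With $D=B_\rho(z)$, the results below are therefore statements about the limits of (3).

For $x_0\in D$ put $G(x):=\int_0^1T(x_0+t(x-x_0),x_0)(x-x_0)\,dt$. Then $F(x)=F(x_0)+A_0G(x)$, and injectivity of $A_0$ gives
$$G(x)-G(u)=\int_0^1T(u+t(x-u),x_0)(x-u)\,dt. \tag{10}$$
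Thus $G$ is $L$-Lipschitz, with strongly continuous Gâteaux derivative $T(\cdot,x_0)$.

We call a pair $(x_0,\alpha)$ *variational* if there is a function $P:D\to(-\infty,\infty]$, not identically $\infty$, with the following property: for every $y^\delta\in Y$, every solution of (5) in $D$ minimizes (2) over $D$.

**Lemma 5.** *Let Assumption 3 hold and let $(x_0,\alpha)$ be variational. Then $T(x,x_0)$ is self-adjoint for all $x\in D$. If $P=\frac12\|\cdot-x_0\|^2$ is a possible penalty, then $F$ is affine.*

*Proof.* The set $D_0:=D\cap(x_0+A_0^*Y)$ is convex. It is dense in $D$ because $A_0$ is injective. A point $x=x_0+A_0^*w$ of $D_0$ solves (5) for the data $y^\delta=F(x)+\alpha w$. Hence $P(x)$ is finite, and $J(u)\ge J(x)$ gives
$$\begin{aligned}P(u)-P(x)&\ge\langle w,F(u)-F(x)\rangle-\frac1{2\alpha}\|F(u)-F(x)\|^2\\&\ge\langle x-x_0,G(u)-G(x)\rangle-C\|u-x\|^2,\end{aligned}$$
with $C=L^2\|A_0\|^2/(2\alpha)$.

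Add these inequalities along a subdivision $z_0,\dots,z_N=z_0$ of a closed polygon in $D_0$. Summation by parts yields
$$\sum_i\langle G(z_{i+1}),z_{i+1}-z_i\rangle\ge-C\sum_i\|z_{i+1}-z_i\|^2 .$$
Refining the subdivision gives $\oint\langle G(z),dz\rangle\ge0$, and reversing the orientation gives equality. By density and continuity, the integral vanishes on all closed polygons in $D$. Green's formula on small parallelograms now shows that $G'(x)=T(x,x_0)$ is self-adjoint.

For the classical penalty, the Euler equation at $x\in D_0$ reads $F'(x)^*w=x-x_0$, that is, $T(x,x_0)(x-x_0)=x-x_0$. Integrating along segments from $x_0$ gives $G(x)=x-x_0$ on $D_0$, and hence on $D$. ∎

We can now answer the question of the introduction.

**Theorem 6.** *Under Assumption 3, the following are equivalent.*

*(a) For every $x_0\in D$ there is an $\alpha>0$ such that $(x_0,\alpha)$ is variational.*

*(b) $F'(x)F'(u)^*$ is self-adjoint for all $x,u\in D$.*

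*(c) There are a finite measure space $(\Omega,\mu)$, a unitary map $U:X\to L^2(\mu)$, a bounded injective $K:L^2(\mu)\to Y$, and $y_*\in Y$ such that*
$$F(x)=y_*+Kf(\cdot,Ux)\qquad(x\in D).$$
*Here $f$ is measurable in its first variable, $f(\cdot,0)\in L^2(\mu)$, and all difference quotients of $f(s,\cdot)$ lie in $[L^{-1},L]$.*

*(d) For every $x_0\in D$ there is one penalty $P:D\to[0,\infty)$ such that, for all $\alpha>0$ and $y^\delta\in Y$, any solution of (5) in $D$ is the unique minimizer of (2).*

*Proof.* The implication (d)⇒(a) is trivial. Lemma 5 gives (a)⇒(b), since $F'(x)F'(u)^*=F'(u)T(x,u)F'(u)^*$.

*(b)⇒(c). Step 1: the relative derivatives commute.* Fix $x_*\in D$. Put $K:=F'(x_*)$ and $T_x:=T(x,x_*)$, and define $G$ with $x_*$ in place of $x_0$. Then
$$F'(x)F'(u)^*=KT_xT_u^*K^*.$$
Since $K^*$ has dense range, (b) says that every $T_xT_u^*$ is self-adjoint. Taking $u=x_*$ shows that each $T_x$ is self-adjoint. It follows that $T_xT_u=T_uT_x$.

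By the spectral theorem, a commuting family of bounded self-adjoint operators on a separable Hilbert space is unitarily equivalent to a family of real multiplication operators on $L^2(\mu)$, with $\mu$ finite. (The proof by cyclic subspaces [15] applies equally to real spaces.) We may therefore identify $X$ with $L^2(\mu)$ and $T_x$ with multiplication by a function $m_x$. Since $T_x^{-1}=T(x_*,x)$, we have
$$L^{-1}\le|m_x|\le L,\qquad m_{x_*}=1.$$

*Step 2: locality.* By (10), $|G(x)-G(u)|\le L|x-u|$ a.e. Hence, for small $t$, the functions $G(x+t1)$ and $G(u+t1)$ agree a.e. on the set $\{x=u\}$. Differentiating at $t=0$ gives
$$m_x=m_u\quad\text{a.e. on }\{x=u\}. \tag{11}$$

*Step 3: positivity.* Let $x\in D$ and $\|u-x\|<\operatorname{dist}(x,X\setminus D)$. Every measurable function lying pointwise between $x$ and $u$ then belongs to $D$. Suppose that $m_xm_u<0$ on a set $E$ with $\mu(E)>0$.

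We bisect pointwise, starting from $(x^0,u^0)=(x,u)$. With $z=(x^n+u^n)/2$, put
$$(x^{n+1},u^{n+1}):=\begin{cases}(z,u^n)&\text{where }m_zm_{x^n}>0,\\ (x^n,z)&\text{elsewhere.}\end{cases}$$
By (11), $m_{x^n}m_{u^n}<0$ on $E$ for every $n$. Consequently
$$\|(T_{x^n}-T_{u^n})1_E\|\ge2L^{-1}\mu(E)^{1/2}.$$
But the intervals are nested and $|x^n-u^n|=2^{-n}|x-u|$, so both sequences converge to the same point of $D$. This contradicts strong continuity.

Thus the map $x\mapsto\operatorname{sign}m_x$ is locally constant. As $D$ is connected and $m_{x_*}=1$, we obtain $L^{-1}\le m_x\le L$ for all $x\in D$.

*Step 4: construction of $f$.* Let $\kappa(r):=\max\{Lr,r/L\}$. By (10) and Step 3,
$$G(x)-G(u)\le\kappa(x-u)\quad\text{a.e.}$$
Choose a dense sequence $(z_j)$ in $D$, and discard a null set so that this inequality holds everywhere for all pairs $z_i,z_j$. Following McShane's extension formula [16], put
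$$f(s,r):=\inf_j\big[G(z_j)(s)+\kappa(r-z_j(s))\big].$$
Then $f(s,z_i(s))=G(z_i)(s)$ for all $i$. Each function under the infimum has its difference quotients in $[L^{-1},L]$. The infimum is finite at one point, so it is finite everywhere and has the same property. In particular $f(\cdot,0)\in L^2$. By continuity, $G(x)=f(\cdot,x)$ for all $x\in D$. This proves (c) with $y_*=F(x_*)$.

*(c)⇒(d).* Identify $X$ with $L^2(\mu)$, and fix $x_0\in D$ and $v\in X$. The quotients $(f(x_0+tv)-f(x_0))/t$ lie in the weakly compact set $\{bv:L^{-1}\le b\le L\}$. Any weak cluster point $\Theta v$ as $t\to0$ lies in this set and satisfies $K\Theta v=A_0v$.

Since $K$ is injective, $\Theta$ is a well-defined bounded linear operator. Since $\Theta v$ vanishes wherever $v$ does, $\Theta$ is multiplication by $a:=\Theta1$, and $L^{-1}\le a\le L$. Thus Assumption 1 holds with $p=2$, the penalty (8) is finite, and Theorem 2 gives (d). ∎

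Under (4), the nonlinearity is confined to countably many coordinates. The reason is the classical one that makes Fréchet differentiable superposition operators on a nonatomic $L^2$ affine [13].

**Corollary 7.** *Let Assumption 3 and Theorem 6(a) hold, and let $T(\cdot,u)$ be norm continuous. Then there are an at most countable orthonormal family $(e_j)$ and increasing functions $g_j$ such that*
$$F(x)=y_*+K\Big(\Pi x+\sum_jg_j(\langle x,e_j\rangle)e_j\Big).$$
*Here $K$ is bounded and injective, $y_*\in Y$, and $\Pi$ is the orthogonal projection onto $\{e_j\}^\perp$.*

*Proof.* Let $\Omega_c$ be the nonatomic part of $\Omega$, let $x,u$ be as in Step 3, and let $\varepsilon>0$. Partition $\Omega_c$ into finitely many sets $E$ so small that $z=x+(u-x)1_E$ satisfies $\|T_z-T_x\|\le\varepsilon$. By (11), $|m_u-m_x|\le\varepsilon$ a.e. on each $E$. Hence $m_u=m_x$ on $\Omega_c$.

By connectedness, $m_x=1$ on $\Omega_c$ for all $x\in D$, and so $G(x)=x-x_*$ there. Take the normalized indicators of the atoms as the $e_j$. ∎

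**Remark 8.** (i) One initial guess is not enough to force (c). Let $K$ be injective, $\dim X\ge2$, and $F(x)=K\big((1+\|x\|^2)x\big)$ on a ball centered at $0$. For $x_0=0$, the penalty $\frac12\|x\|^2+\frac34\|x\|^4$ works, by the computation of Theorem 2 and the convexity of $\frac12\|x\|^2+\frac14\|x\|^4$. However, the operators $T(x,0)=(1+\|x\|^2)I+2x\otimes x$ do not commute.

(ii) Let $F(c)=u_c$, where $-u''+cu=0$ and $u(0)=u(1)=1$, for $c$ in a small ball about $0$ in $L^2(0,1)$. Let $K_c$ be the Dirichlet Green operator of $-d^2/dt^2+c$. Then $F'(c)v=-K_c(u_cv)$, Assumption 3 holds, and
$$T(c,0)v=u_cv-cK_c(u_cv).$$
For a constant $c>0$, the kernel of $K_c$ is symmetric and positive while $u_c$ is not constant, so $T(c,0)$ is not self-adjoint. By Lemma 5, the method (3) with $x_0=0$ has no penalty for this standard coefficient problem.

## 4. Error Analysis for the Cubic Equation

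For the operators in Theorem 6(c), a small multiple of $G$ differs from the identity by a contraction. After rescaling, they fall under the analysis of [5]. The example (7) does not, because its nonlinearity degenerates.

**Assumption 9.** $X=Y=L^2(0,1)$, $F(u)=Ku^3$ on $L^4(0,1)$ with $K$ as in (7), and $\hat x(t)=t^3$. The initial guess satisfies
$$x_0\in C^2[0,1],\qquad x_0(0)=0,\qquad x_0'(0)>0,\qquad x_0>0\text{ on }(0,1],\qquad x_0(1)=1 .$$

This includes the initial guess in (7). Assumption 1 holds with $p=4$ and $a=3x_0^2$. Hence $x_\alpha^\delta$ exists for all $\alpha$ and $y^\delta$, and it minimizes (2) with
$$P(u)=\int_0^1\frac{(u-x_0)^2(3u^2+2ux_0+x_0^2)}{12x_0^2}\,dt .$$

**Remark 10.** Since $K$ is injective, (4) would force $\Phi(x,u,v)=(x^2/u^2-1)v$. This is not bounded by $k_0\|v\|\,\|x-u\|$ in $L^2$. Also, the source representation exhibited in [1] for (7) uses $A_0$ rather than $A_0^*$. Functions in the range of $A_0^*$ are $O(t^3)$ at $0$, and $x_0-\hat x$ is not.

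In this section, $c$ and $C$ denote positive constants depending only on $x_0$, and $\asymp$ denotes two-sided bounds with such constants. Write
$$x=x_\alpha^\delta,\qquad e=x-\hat x,\qquad V=H^2(0,1)\cap H_0^1(0,1).$$
By (9), $x=x_0+a\phi$ with $\phi=Kw\in V$. If $y^\delta=Kv^3+\eta$, testing (9) with $-\zeta''$ gives
$$\alpha\int\phi''\zeta''+\int(x^3-v^3)\zeta=-\int\eta\,\zeta''\qquad(\zeta\in V). \tag{12}$$

For a comparison function $v$, put $\phi_v:=(v-x_0)/a$. Assumption 9 gives
$$a\asymp t^2,\qquad |\phi_{\hat x}^{(k)}|\le Ct^{-1-k}\quad(k=0,1,2),\qquad\phi_{\hat x}(1)=0. \tag{13}$$
We also use the elementary inequality
$$(x^3-v^3)(x-v)\ge(x-v)^2\max\big\{\tfrac14(x-v)^2,\ \tfrac34v^2\big\}. \tag{14}$$

### 4.1. Energy Estimates

**Lemma 11.** *Let $0<\alpha\le1$, $h:=\alpha^{1/8}/4$, and $\|y^\delta-y\|\le\delta$. Then*
$$\alpha\|\phi''\|^2+\int_0^1t^{-2}e^4\le C\big(h^3+\delta^2/\alpha\big).$$

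*Proof.* Multiply $\phi_{\hat x}$ by a smooth cut-off that is $0$ on $[0,h/2]$ and $1$ on $[h,1]$. By (13), this gives $\phi_h\in V$ with $\|\phi_h''\|^2\le Ch^{-5}$. The function $v_h:=x_0+a\phi_h$ equals $\hat x$ on $[h,1]$ and satisfies $|v_h-\hat x|\le Ct$.

Use (12) with $v=\hat x$ and $\zeta=\phi-\phi_h=(x-v_h)/a$:
$$\alpha\|\zeta''\|^2+\int a^{-1}(x^3-\hat x^3)(x-v_h)\le\big(\alpha\|\phi_h''\|+\delta\big)\|\zeta''\|.$$
By (14) and Young's inequality,
$$(x^3-\hat x^3)(x-v_h)\ge\tfrac14e^4-Ct(|e|^3+t^3)1_{(0,h)}\ge\tfrac18e^4-Ct^41_{(0,h)} .$$
The assertion follows, since $\alpha h^{-5}\asymp h^3$. ∎

The next estimate is local. It is used for both the upper and the lower bound.

**Lemma 12.** *Let $y^\delta=Kv^3+\eta$, where $v\in L^4$, $\phi_v\in H^2(s,1)$ for all $s>0$, and $\phi_v(1)=0$. For $0<\ell\le\frac12$, put $I=(\ell,2\ell)$ and $I^*=(\ell/2,4\ell)\cap(0,1)$. Then, for every $\alpha>0$,*
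$$\ell^{-2}\int_I(x-v)^2\big[(x-v)^2+v^2\big]\le C\Big(\alpha\int_{I^*}|\phi_v''|^2+\alpha^2\ell^{-13}+\frac{\|\eta\|^2}\alpha\Big).$$

*Proof.* Let $\psi:=\phi-\phi_v=(x-v)/a$. Choose a smooth $\chi$ supported in $(\ell/2,4\ell)$, with $0\le\chi\le1$, $\chi=1$ on $I$, and $|\chi^{(k)}|\le C\ell^{-k}$ for $k=1,2$. Put
$$Z_0=\ell^{-2}\|\chi^2\psi\|,\qquad Z_1=\ell^{-1}\|\chi^3\psi'\|,\qquad Z_2=\|\chi^4\psi''\|,$$
$$B=\|\phi_v''\|_{L^2(I^*)},\qquad W=\int\chi^8(x^3-v^3)\psi .$$
Integrating $\int\chi^6\psi'^2$ by parts, and using $\psi(1)=0$, gives $Z_1^2\le Z_0Z_2+CZ_0Z_1$.

The function $\zeta=\chi^8\psi$ belongs to $V$, and $\zeta''=\chi^4(\chi^4\psi''+r)$ with
$$\|r\|\le C(Z_1+Z_0)\le\tfrac14Z_2+CZ_0 .$$
By (12),
$$\alpha Z_2^2+W\le\alpha Z_2\|r\|+(\alpha B+\|\eta\|)(Z_2+\|r\|).$$
Young's inequality now gives
$$W\le C\big(\alpha Z_0^2+\alpha B^2+\|\eta\|^2/\alpha\big). \tag{15}$$

By (13) and (14), $W\ge c\ell^6\int\chi^8\psi^4$. Therefore, by the Cauchy–Schwarz inequality,
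$$Z_0^2\le C\ell^{-7/2}\Big(\int\chi^8\psi^4\Big)^{1/2}\le C\ell^{-13/2}W^{1/2}.$$
So the first term on the right of (15) is at most $W/2+C\alpha^2\ell^{-13}$. Finally, by (14), the left side of the assertion is at most $CW$. ∎

### 4.2. Lower Bounds

**Lemma 13.** *Let $\bar\alpha:=\min\{\alpha,1\}$ and $\|y^\delta-y\|\le\bar\alpha^{11/16}$. Then $\|x_\alpha^\delta-\hat x\|\ge c\,\bar\alpha^{3/16}$.*

*Proof.* Put $h=\bar\alpha^{1/8}/4$. We claim that $|\phi'|\le Ch^{-2}$ on $(0,2h)$. For $\alpha\ge1$ this follows from (9), which gives $\|\phi''\|\le C$.

For $\alpha\le1$, Lemma 11 gives $\|\phi''\|^2\le Ch^{-5}$ and $\int_h^{2h}e^4\le Ch^5$. Hence $|e(t_1)|\le Ch$ at some $t_1\in(h,2h)$. Since $\phi=\phi_{\hat x}+e/a$, we get $|\phi(t_1)|\le C/h$. As $\phi(0)=0$, we have $|\phi'|\le Ch^{-2}$ at some point of $(0,2h)$. The claim follows because $\int_0^{2h}|\phi''|\le Ch^{-2}$.

Consequently, on $(0,2h)$,
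$$e=x_0-t^3+a\phi\ge ct-Ct^3h^{-2}.$$
Thus $e\ge ct/2$ on an interval $(0,c'h)$, and $\|e\|\ge ch^{3/2}$. ∎

**Lemma 14.** *There is $\theta\in(0,2^{-11}]$, depending only on $x_0$, with the following property. If $0<\ell\le\frac12$ and $0<\delta\le\ell^{23/2}$, then there is one $y^\delta$ with $\|y^\delta-y\|\le\delta$ such that*
$$\|x_\alpha^\delta-\hat x\|\ge c\,\ell^{7/2}\qquad\text{for all }0<\alpha\le\theta\min\{\ell^{16},\,\delta^2\ell^{-11}\}.$$

*Proof.* Fix a smooth $\beta$ supported in $(1,2)$, with $0\le\beta\le1$ and $\beta=1$ on $[\frac54,\frac74]$. Define $\xi>0$ by $\xi^2=\ell^{19/2}/\delta$, so that $\xi\ell\ge1$. Put
$$\sigma(t):=\gamma\,\ell^9\xi^{-2}\beta(t/\ell)\cos\xi t,\qquad y^\delta:=y+\sigma,\qquad v:=(t^9-\sigma'')^{1/3}.$$
Here $\gamma\in(0,1]$ is an absolute constant, so small that $|\sigma''|\le\ell^9/2$. Then $\|\sigma\|\le\delta$ and $y^\delta=Kv^3$.

The difference $v-\hat x$ is supported in $I=(\ell,2\ell)$ and satisfies $|(v-\hat x)^{(k)}|\le C\ell^3\xi^k$ for $k\le2$. Together with (13), this gives
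$$\int_{I^*}|\phi_v''|^2\le C(\ell^{-5}+\ell^3\xi^4)=C(\ell^{-5}+\ell^{22}\delta^{-2}).$$
On $[\frac54\ell,\frac74\ell]$ we have $|v-\hat x|\ge c\ell^3|\cos\xi t|$. Since $\xi\ell\ge1$, it follows that
$$\|v-\hat x\|_{L^2(I)}\ge c_1\ell^{7/2}.$$

On the other hand, Lemma 12 with $\eta=0$ yields
$$\|x-v\|_{L^2(I)}^4\le\ell\int_I(x-v)^4\le C\ell^{14}\big(\alpha\ell^{-16}+\alpha\ell^{11}\delta^{-2}+\alpha^2\ell^{-24}\big)\le3C\theta\,\ell^{14}.$$
Choose $\theta$ with $3C\theta\le(c_1/2)^4$ and apply the triangle inequality. ∎

### 4.3. Choice of the Parameter

In the next theorem, suprema are taken over all $y^\delta$ with $\|y^\delta-y\|\le\delta$.

**Theorem 15.** *Let Assumption 9 hold.*

*(a) For all sufficiently small $\alpha>0$ and all $0\le\delta\le\sqrt\alpha$,*
$$\sup_{y^\delta}\|x_\alpha^\delta-\hat x\|\asymp\alpha^{3/16}+(\delta^2/\alpha)^{7/22}.$$

*(b) For all sufficiently small $\delta>0$,*
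$$\sup_{y^\delta}\ \inf_{\alpha>0}\|x_\alpha^\delta-\hat x\|\asymp\delta^{21/89},$$
*and the a priori choice $\alpha=\delta^{112/89}$ attains this order.*

*Proof. Upper bound in (a).* Put $\varepsilon=\delta^2/\alpha\le1$ and $h=\alpha^{1/8}/4$. By Lemma 11 and the Cauchy–Schwarz inequality,
$$\int_0^{2h}e^2\le Ch^{3/2}(h^3+\varepsilon)^{1/2}\le C(h^3+\varepsilon).$$

For $\ell=2^{-j}\in[h,\frac12]$, put $S_\ell=\int_\ell^{2\ell}e^2$. Apply Lemma 12 with $v=\hat x$, using (13) and $\alpha\ell^{-8}\le C$:
$$\ell^{-3}S_\ell^2+\ell^4S_\ell\le C(\alpha\ell^{-5}+\varepsilon).$$
Considering which term on the right is larger, we find
$$S_\ell\le C\alpha^{1/2}\ell^{-1}+C\min\{\varepsilon^{1/2}\ell^{3/2},\ \varepsilon\ell^{-4}\}.$$
The first terms sum to at most $C\alpha^{1/2}/h\le Ch^3$. Splitting the sum at $\ell=\varepsilon^{1/11}$ shows that the second terms sum to at most $C\varepsilon^{7/11}$. Hence
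$$\|e\|^2\le C(\alpha^{3/8}+\varepsilon^{7/11}).$$

*Lower bound in (a).* Lemma 13 with $y^\delta=y$ gives the lower bound $c\alpha^{3/16}$. This suffices if $\varepsilon\le\alpha^{33/56}$.

Otherwise take $\ell=(\theta\varepsilon)^{1/11}\le\frac12$, so that $\alpha=\theta\delta^2\ell^{-11}$. Since $\ell^{16}\ge\theta^{16/11}\alpha^{6/7}$, we have $\alpha\le\theta\ell^{16}$ for small $\alpha$. This also gives $\delta^2\le\ell^{27}\le\ell^{23}$. Lemma 14 now yields the lower bound $c\varepsilon^{7/22}$.

*Proof of (b).* For $\alpha=\delta^{112/89}$, both terms in (a) equal $\delta^{21/89}$.

For the lower bound, take $\ell=\delta^{6/89}$. Then
$$\ell^{23/2}=\delta^{69/89}\ge\delta,\qquad \delta^2\ell^{-11}=\delta^{112/89}\le\ell^{16}.$$
Lemma 14 provides one $y^\delta$ for which the error is at least $c\delta^{21/89}$ whenever $\alpha\le\theta\delta^{112/89}$. For all larger $\alpha$, and small $\delta$, we have $\bar\alpha^{11/16}\ge c\delta^{77/89}\ge\delta$. Lemma 13 then applies to the same $y^\delta$, and gives an error of at least $c\bar\alpha^{3/16}\ge c\delta^{21/89}$. ∎

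The rate $\delta^{1/2}$ expected in [1] corresponds to the choice $\alpha\asymp\delta$. By Theorem 15(a) and Lemma 13, this choice gives an error of exact order $\delta^{3/16}$ for every admissible $y^\delta$.

## 5. Implementation of the Method

Under Assumption 9, we compute $x_\alpha^\delta$ by the damped iteration
$$x_{n+1}=x_n-\tau R_\alpha^{-1}\big[A_0^*(F(x_n)-y^\delta)+\alpha(x_n-x_0)\big]. \tag{16}$$
The admissible step sizes depend on the computable quantities
$$\varrho:=\|y^\delta-F(x_0)\|,\qquad\lambda:=1+\frac{\|A_0\|^2}\alpha,\qquad M:=\Big(1+\frac{\sqrt3}4\|x_0\|_\infty(1+\sqrt\lambda)\frac\varrho\alpha\Big)^2 .$$

**Theorem 16.** *Let Assumption 9 hold, and let $\alpha>0$, $y^\delta\in Y$, and $0<\tau<2/M$. Then*
$$\|x_n-x_\alpha^\delta\|\le q^n\varrho\sqrt{\lambda/\alpha},\qquad q:=\max\{1-\tau/\lambda,\ \tau M-1\}<1 .$$

*Proof.* Let $x,w$ be as in (9). Put $S=A_0A_0^*+\alpha I$ and $\|z\|_S^2=\langle Sz,z\rangle$. By induction, $x_n=x_0+A_0^*w_n$, where $w_0=0$ and
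$$w_{n+1}-w=\big[I-\tau S^{-1}(A_0Q_nA_0^*+\alpha I)\big](w_n-w),\qquad Q_n:=\frac{x_n^2+x_nx+x^2}{3x_0^2}.$$

Suppose that $\|w_n-w\|_S\le\|w\|_S$, which holds for $n=0$. By (9), $\|w\|_S\le\varrho\sqrt{\lambda/\alpha}$. Hence both $\|w\|$ and $\|w_n\|$ are at most $(1+\sqrt\lambda)\varrho/\alpha$. Now
$$x_n/x_0=1+3x_0Kw_n,\qquad x/x_0=1+3x_0Kw,\qquad\|Kz\|_\infty\le\|z\|/(4\sqrt3).$$
It follows that $0\le Q_n\le M$.

The operator $S^{-1}(A_0Q_nA_0^*+\alpha I)$ is therefore self-adjoint for the inner product of $\|\cdot\|_S$, with spectrum in $[1/\lambda,M]$. So $\|w_{n+1}-w\|_S\le q\|w_n-w\|_S$, which closes the induction. Finally, $\|x_n-x\|\le\|w_n-w\|_S$. ∎

### 5.1. Algorithm

1. Set $\alpha=\delta^{112/89}$, and compute $\varrho$, $\lambda$ and $M$.
2. Set $\tau=1/M$ and $q=1-\tau/\lambda$.
3. Run (16) up to the first $n$ with $q^n\varrho\sqrt{\lambda/\alpha}\le\alpha^{3/16}$.

By Theorems 15 and 16, the output has error $O(\delta^{21/89})$. The exponent in the first step is specific to this example.

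Theorem 16 covers the undamped iteration (3) when $M<2$. We do not prove that (3) converges for all small $\alpha$. Whenever it converges in $L^4$, however, its limit is $x_\alpha^\delta$, and Theorem 15 applies to that limit.

## 6. Conclusion

Among the operators satisfying Assumption 3, the fixed points of the frozen Gauss–Newton iteration are Tikhonov minimizers for every initial guess exactly when the operator is of Hammerstein type. This can be tested from the derivative alone, through the self-adjointness of $F'(x)F'(u)^*$. The classical quadratic penalty occurs only for affine operators.

For increasing Hammerstein nonlinearities, including degenerate ones, the fixed-point equation is uniquely solvable without a closeness condition. For the undiscretized cubic test problem of [1], the best worst-case rate of these fixed points is exactly $\delta^{21/89}$. This lower bound concerns the family $x_\alpha^\delta$ and does not restrict other regularization methods.
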